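# A Sharp Bound on the Divisibility of Local Empirical Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2014) bases a linear-quadratic representation of the local empirical likelihood (EL) ratio on infinite divisibility. We show how far this approach can reach. Suppose that the normalized sample moments have a limit law and are locally linear in the parameter, that the limiting EL criterion is finite everywhere, and that no over-identifying restriction has jumps of one sign only. With $k$ moment restrictions, the limiting log-likelihood ratio process is then either Gaussian and linear-quadratic, or it is not a sum of more than $k$ i.i.d. processes. For every $k$ the bound is attained by a model with a scalar parameter. In a just-identified model, a non-Gaussian limit has no convolution root at all. Under these conditions, therefore, infinite divisibility implies the representation, but it holds only in the Gaussian case. An example shows that the implication fails without local linearity.

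## 1 Introduction

A moment restriction model describes a parameter $\theta_0\in\Theta\subset\mathbb R^d$ by $k\ge d$ equations $\mathbb E[m(X,\theta_0)]=0$. Given i.i.d. observations, empirical likelihood (EL) assigns to each $\theta$ the implied probabilities $\tilde p_i(\theta)$ that solve
$$
\max\Big\{\prod_{i=1}^n np_i \;:\; p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_i\,m(X_i,\theta)=0\Big\}.
$$
Local estimation in the manner of Le Cam rests on a representation
$$
\Lambda_n(\tau):=\sum_{i=1}^n\log\frac{\tilde p_i(\theta_0+\delta_n\tau)}{\tilde p_i(\theta_0)}
=\tau^TS_n-\tfrac12\tau^TK_n\tau+o_p(1). \tag{1.1}
$$

Gao (2014, Section 3.1 and Theorem 2) proposes to obtain (1.1) in two steps. First, the terms of the sum are linked only through a Lagrange multiplier, so the log-likelihood ratio is treated as infinitely divisible. Second, infinite divisibility is taken to imply (1.1). We read the hypothesis in the sense familiar from parametric likelihood ratios: the finite-dimensional distributions of the limit process $\Lambda$ are infinitely divisible.

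For a parametric likelihood, the first step is classical. The second is false, because Poisson experiments are infinitely divisible (Janssen, Milbrodt and Strasser, 1985; Le Cam and Yang, 2000). For EL with locally linear sample moments, we find the reverse.

This paper makes two contributions. The first is a bound. Under Condition 1 below, which assumes neither a finite variance nor a differentiable $m$, either $\Lambda$ is Gaussian and (1.1) holds, or $\Lambda$ cannot be written as a sum of more than $k$ i.i.d. processes. When $k=d$, a non-Gaussian limit is not even a sum of two. Outside the Gaussian case, the dependence created by the multiplier therefore cannot be removed by any approximation of $\Lambda_n$ with a sum of $n$ i.i.d. terms.

The second contribution is a pair of examples. A common-mean model has a non-Gaussian limit that is a sum of exactly $k$ i.i.d. processes. A model whose sample moment is not locally linear has an infinitely divisible limit that is not linear-quadratic.

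Quadratic approximations to EL are well understood when the largest observation is negligible; see Qin and Lawless (1994), Owen (2001), and Hjort, McKeague and Van Keilegom (2009, 2018). Mykland (1995) interprets EL at a fixed $\theta$ as a likelihood in the multiplier. For heavy tails, Peng (2004) recovers a chi-square limit by modelling the tails parametrically. We know of no earlier result on the convolution roots of the local EL process.

Our tools are borrowed. The Poisson description of the limit follows the treatment of self-normalized sums by LePage, Woodroofe and Zinn (1981). Self-concordance, and its stability under convex conjugation, are due to Nesterov and Nemirovskii (1994), and Owen (2013) used self-concordance to compute EL. The idea that an integer invariant can obstruct division goes back at least to Lévy (1948), on the Wishart law.

Section 2 gives the conditions and the local limit of EL. Section 3 states the bound. Section 4 draws a consequence for the local estimator. Section 5 contains the examples, and Section 6 concludes. Proofs are in the Appendix.

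## 2 Empirical Likelihood and Its Local Limit

By convex duality (Owen, 2001, Chapter 3),
$$
L_n(\theta):=-\sum_{i=1}^n\log n\tilde p_i(\theta)=\sup_{\lambda\in\mathbb R^k}\sum_{i=1}^n\log\{1-\lambda^Tm(X_i,\theta)\},
$$
where the logarithm of a nonpositive number is $-\infty$. Thus $\Lambda_n(\tau)=L_n(\theta_0)-L_n(\theta_0+\delta_n\tau)$. We set $\Lambda_n(\tau)=0$ if either term is infinite.

Let $B_n$ be invertible $k\times k$ matrices and let $\delta_n$ be scalars or $d\times d$ matrices, all nonrandom. Put
$$
Y_{ni}(\tau)=B_n\,m(X_i,\theta_0+\delta_n\tau),\qquad \tau\in\mathbb R^d,
$$
which we assume is defined for each $\tau$ once $n$ is large. The law of the observations and $\theta_0$ may depend on $n$, and $n$ may run along a subsequence.

**Condition 1.**

(i) $\sum_iY_{ni}(0)$ converges in distribution to a random vector $S$. Write $(b,V,\nu)$ for the drift, Gaussian covariance and Lévy measure of its law, which is necessarily infinitely divisible.

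(ii) There is a $k\times d$ matrix $G$ of rank $d$ such that $\sum_i\{Y_{ni}(\tau)-Y_{ni}(0)\}\to-G\tau$ in probability for each $\tau$.

(iii) For every $u\ne0$, at least one of the following holds:
$$
Vu\neq0,\qquad \nu\{x:u^Tx>0\}=\infty,\qquad \int_{|x|\le1}|u^Tx|\,\nu(dx)=\infty .
$$

(iv) If $G^Tu=0$ and $\nu\{u^Tx>0\}=0$, then $\nu\{u^Tx<0\}=0$.

Part (ii) is local linearity of the sample moment. Part (iii) makes the limiting criterion finite. It holds if $V$ is nonsingular, and for every stable law of index in $(1,2)$ that is not carried by a hyperplane. When $k=d$, it is necessary for $L_n(\theta_0+\delta_n\tau)$ to be bounded in probability for all $\tau$ (Appendix B). Part (iv) excludes an over-identifying restriction whose jumps all have the same sign. It holds automatically when $k=d$ or when $\nu$ is symmetric.

Let $Z\sim\mathcal N(0,V)$, and let $\{x_j\}$ be an independent Poisson process with intensity $\nu$. We call its points *jumps*, counted with multiplicity, and we call $(Z,\{x_j\})$ a *configuration*. We realize $S$ as
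$$
S=b+Z+\sum_{|x_j|>1}x_j+\lim_{\varepsilon\downarrow0}\Big(\sum_{\varepsilon<|x_j|\le1}x_j-\int_{\varepsilon<|x|\le1}x\,\nu(dx)\Big). \tag{2.1}
$$
Let $\varphi(s)=-\log(1-s)-s$. On $\mathcal D=\{\lambda:\lambda^Tx_j<1\text{ for all }j\}$ define
$$
\kappa(\lambda)=\lambda^TS+\tfrac12\lambda^TV\lambda+\sum_j\varphi(\lambda^Tx_j),
$$
and put $\kappa=\infty$ elsewhere. Its convex conjugate is $W(z)=\sup_\lambda\{\lambda^Tz-\kappa(\lambda)\}$.

**Theorem 1.** *Under Condition 1(i)–(iii), $W$ is almost surely finite and real analytic on $\mathbb R^k$, with a positive definite Hessian. The finite-dimensional distributions of $\tau\mapsto L_n(\theta_0+\delta_n\tau)$ converge to those of $W(G\tau)$. Hence those of $\Lambda_n$ converge to those of*
$$
\Lambda(\tau)=W(0)-W(G\tau).
$$

The dual criterion $\kappa$ adds up independent contributions. The question is how much of this structure survives the maximization over $\lambda$.

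## 3 Divisibility and Gaussian Properties of EL

### 3.1 A Bound on the Number of Divisors

Call a process *$r$-divisible* if each of its finite-dimensional distributions is the law of a sum of $r$ i.i.d. random vectors. It is *infinitely divisible* if this holds for every $r$. Let $J$ be the linear span of the support of $\nu$, and let $q=\dim J\le k$.

**Theorem 2.** *Assume Condition 1.*

*(a) If $\operatorname{range}G\subset VJ^\perp$, then $\Lambda(\tau)=\tau^T\Delta-\frac12\tau^TK\tau$, where $K$ is nonrandom and positive definite and $\Delta$ is Gaussian with covariance $K$. Representation (1.1) holds for each $\tau$ with $K_n=K$.*

*(b) Otherwise, $\Lambda$ is not $r$-divisible for any $r>q$. Moreover, no choice of $S_n$ and $K_n$, random or not, makes (1.1) hold for every $\tau$.*

*In particular, $(k+1)$-divisibility of $\Lambda$, infinite divisibility of $\Lambda$, and the existence of a representation (1.1) are equivalent.*

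The inclusion in (a) says that the parameter enters only through combinations of the moments that have no jumps, once the remaining combinations are made independent of them. When $k=d$, it says that $\nu=0$. In that case the bound improves.

**Theorem 3.** *Assume Condition 1(i)–(iii), $k=d$ and $\nu\neq0$. Then $\Lambda$ is not $r$-divisible for any $r\ge2$.*

The obstruction is already present in large finite samples.

**Corollary 1.** *In case (b) of Theorem 2 there are points $\tau_1,\dots,\tau_p$ and $\varepsilon>0$ with the following property. For all large $n$, the law of $(\Lambda_n(\tau_1),\dots,\Lambda_n(\tau_p))$ is at Prokhorov distance at least $\varepsilon$ from the law of every sum of more than $q$ i.i.d. random vectors.*

This covers all infinitely divisible laws. It also covers all additive criteria $\sum_i\rho_n(X_i,\tau)$, including parametric log-likelihood ratios.

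*Remark 1.* The proof counts curvature at infinity. Along a line, $w(t)=W(tv)$ satisfies $|w'''|\le2(w'')^{3/2}$, which forces $\liminf_{t\to\infty}t^2w''(t)\ge1$. After the purely Gaussian moments are removed, $W$ is arbitrarily flat with positive probability. It follows that each divisor obeys the same inequality, so $r$ divisors give $\liminf t^2w''(t)\ge r$. On the other hand, for suitable $v$ and large $t$ the multiplier approaches the solution of a linear program. The same limit is then at most the number of active constraints, which can be as small as $q$.

*Remark 2.* Although the proof uses large $t$, the nondivisibility statements also hold for $\Lambda$ restricted to any neighborhood of the origin. Let $c_j$ be the Taylor coefficients at zero of the real analytic function $t\mapsto\Lambda(t\tau)$. Each is a limit of finite differences near zero. Mittag-Leffler summation gives $\Lambda(\tau)=\lim_{\varepsilon\downarrow0}\sum_jc_j/\Gamma(1+\varepsilon j)$ (Hardy, 1949, Chapter VIII). Finally, $r$-divisibility passes to linear images and to limits.

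### 3.2 Comparison with Other Conditions

The usual derivations of (1.1) assume that $\max_i|Y_{ni}(0)|\to0$ in probability. Under Condition 1(i), this is the same as $\nu=0$. In just-identified models satisfying Condition 1, infinite divisibility is therefore equivalent to the usual assumption. In over-identified models it is weaker only by allowing jumps in moments that drop out of $\Lambda$.

The Poisson likelihood is not a counterexample. Take Bernoulli observations with mean $\theta_0=1/n$, $m(X,\theta)=X-\theta$ and $\delta_n=1/n$. On samples with $N\ge1$ successes, $\Lambda_n(\tau)$ approaches the Poisson log-likelihood ratio $N\log(1+\tau)-\tau$ for $\tau>-1$. But EL is undefined when $N=0$, an event of limiting probability $e^{-1}$, and Condition 1(iii) fails.

## 4 Local Estimation

Step 2 of Gao's estimator measures curvature in a direction $u$ by the second difference
$$
K_n(u)=2\Lambda_n(u)-\Lambda_n(2u).
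$$
The theory of that estimator requires this quantity to be asymptotically nonrandom. The next result does not use Condition 1(iv).

**Proposition 1.** *Assume Condition 1(i)–(iii). Then $K_n(u)$ converges in distribution, and its limit is constant if and only if $Gu\in VJ^\perp$. If $V$ is nonsingular and $Gu\notin VJ^\perp$, the limit is not infinitely divisible.*

So when the Gaussian part is nondegenerate, the failure of infinite divisibility can be seen from the three likelihood values used in this step.

## 5 Examples

### 5.1 A Linear Example

Let $1<\alpha<2$ and $p=k-d+1$. Let $X$ have independent coordinates, of which the first $p$ are standard symmetric $\alpha$-stable and the others are standard normal. Put
$$
m(X,\theta)=(X^{(1)}-\theta_1,\dots,X^{(p)}-\theta_1,\;X^{(p+1)}-\theta_2,\dots,X^{(k)}-\theta_d)^T,\qquad\theta_0=0 .
$$
Let $B_n$ multiply the stable coordinates by $n^{-1/\alpha}$ and the others by $n^{-1/2}$. Let $\delta_n=\operatorname{diag}(n^{1/\alpha-1},n^{-1/2},\dots,n^{-1/2})$.

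**Proposition 2.** *This model satisfies Condition 1 and falls under Theorem 2(b) with $q=k-d+1$. Its limit $\Lambda$ is $q$-divisible.*

Taking $d=1$ shows that $k+1$ cannot be replaced by $k$ in the last sentence of Theorem 2.

### 5.2 A Nonlinear Example

Let $X=(T,U)$, where $P(T>t)=t^{-2}$ for $t\ge1$ and $U$ is uniform on $(0,2\pi)$, independent of $T$. Put
$$
m(X,\theta)=T\cos(U+e^T\theta)-\theta,\qquad\theta\in\mathbb R .
$$
This function is smooth in $\theta$. Its mean is $-\theta$, and $|m(X,\theta)+\theta|\le T$ with $T$ integrable. It therefore satisfies the Huber-type assumptions of Gao (2014, Condition 1), with scale function $1+|\theta|/2$.

**Proposition 3.** *Let $\theta_0=0$ and $\delta_n=\{\log n/(2n)\}^{1/2}$. The finite-dimensional distributions of $\Lambda_n$ converge to those of $\frac12Z_0^2-\frac12(Z_\tau-\tau)^2$, where the $Z_\tau$, $\tau\in\mathbb R$, are independent standard normal variables. This process is infinitely divisible, but (1.1) fails for every choice of $S_n$ and $K_n$.*

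Here the normalized sample moment at $\theta_0$ is asymptotically standard normal, and what fails is Condition 1(ii). Thus the Huber-type assumptions alone do not make infinite divisibility imply (1.1).

## 6 Conclusion

Under Condition 1, the local EL process has an infinitely divisible limit only when that limit is Gaussian and linear-quadratic. Otherwise the number of i.i.d. divisors is at most $k$. Its largest possible value is exactly $k$ when $d=1$, and exactly one when $d=k$.

Two questions remain open. For $1<d<k$ we only locate the largest value between $k-d+1$ and $k$. We also do not know whether Condition 1(iv) can be removed from Theorem 2. The theorems concern the joint law of the process and make no claim about a single value $\Lambda(\tau)$.

## Appendix A. Proofs of the Theorems

Almost surely $\sum_j|x_j|^2<\infty$, so only finitely many jumps exceed any positive norm. We write $\operatorname{cone}(A)$ for the set of finite nonnegative combinations of points of $A$. Standard facts of convex analysis are as in Rockafellar (1970). The following facts are justified in Appendix B.

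**(P1)** Let $y_1,\dots,y_p\in\operatorname{supp}\nu$, with repetitions allowed, have norms greater than $\varepsilon>0$. With positive probability there are exactly $p$ jumps of norm greater than $\varepsilon$, and they lie in prescribed neighborhoods of $y_1,\dots,y_p$.

**(P2)** If a property of the configuration holds almost surely, then almost surely it holds for every configuration obtained by deleting finitely many jumps, with $S$ recomputed from (2.1).

**(P3)** Almost surely, if a jump lies in the span of finitely many other jumps, then that span has positive $\nu$-measure.

### Proof of Theorem 1

*Regularity.* Consider the random convex cone
$$
\mathcal U=\Big\{u:\ Vu=0,\ \sum_j|u^Tx_j|<\infty,\ u^Tx_j\le0\text{ for all but finitely many }j\Big\}.
$$
For every $\varepsilon>0$ it depends only on the jumps of norm at most $\varepsilon$. By Kolmogorov's zero-one law, its closure is almost surely a fixed cone. A convex set contains the relative interior of its closure. Hence, if this cone is not $\{0\}$, some fixed $u\ne0$ lies in $\mathcal U$ almost surely. That $u$ violates all three alternatives of Condition 1(iii). So $\mathcal U=\{0\}$ almost surely.

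The set $\mathcal D$ is open and convex and contains zero. The function $\kappa$ is analytic on $\mathcal D$ and tends to infinity at its boundary. Its Hessian
$$
\nabla^2\kappa(\lambda)=V+\sum_j\frac{x_jx_j^T}{(1-\lambda^Tx_j)^2} \tag{A.1}
$$
is positive definite, because a null vector would belong to $\mathcal U$.

For $u\neq0$, either $Vu\ne0$, or some $u^Tx_j$ is positive, or all $u^Tx_j\le0$ and $\sum_j|u^Tx_j|=\infty$. In each case $\kappa(su)/s\to\infty$ as $s\to\infty$. In the last case this follows from $\varphi(-sa)/s\uparrow a$ for $a\ge0$. Therefore the supremum defining $W(z)$ is attained at a unique $\lambda(z)\in\mathcal D$, which solves $\nabla\kappa(\lambda)=z$. By the inverse function theorem, $W$ is analytic, with $\nabla W(z)=\lambda(z)$ and $\nabla^2W(z)=\nabla^2\kappa(\lambda(z))^{-1}$.

*Convergence.* We use the limit theory of i.i.d. arrays (Kallenberg, 2002, Chapters 15 and 16). Under Condition 1(i), the partial-sum process converges to the Lévy process with characteristics $(b,V,\nu)$. Moreover, the sum of $Y_{ni}(0)Y_{ni}(0)^T$ over terms of norm at most $\varepsilon$ tends to $V$ in probability as $n\to\infty$ and then $\varepsilon\to0$. So the sum of the $Y_{ni}(0)$, the sum of their outer products, and their point process away from zero converge jointly to
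$$
S,\qquad V+\sum_jx_jx_j^T,\qquad\{x_j\}.
$$
Applied to the degenerate limit in Condition 1(ii), the same theory gives $\sum_i|Y_{ni}(\tau)-Y_{ni}(0)|^2\to0$ in probability. Hence the three statistics of the $Y_{ni}(\tau)$ converge, jointly over finitely many $\tau$, to the same limits with $S-G\tau$ in place of $S$.

By Skorokhod's representation we may take the convergence to be almost sure. Since $\varphi(s)=s^2/2+O(|s|^3)$ near zero,
$$
\sum_i\log\{1-\lambda^TY_{ni}(\tau)\}\longrightarrow\lambda^TG\tau-\kappa(\lambda),\qquad\lambda\in\mathcal D .
$$
The functions on the left are concave, so the convergence is locally uniform on $\mathcal D$. The limit has a strict maximum in $\mathcal D$. By concavity, the suprema over $\mathbb R^k$ converge to $W(G\tau)$. ∎

### Proof of Theorem 2

*Reduction and part (a).* An invertible linear transformation of the moments preserves EL, Condition 1 and the inclusion in (a). Choose coordinates in which $J=\mathbb R^q\times\{0\}$. By Condition 1(iii), the block $V_{22}$ is nonsingular. Subtracting $V_{12}V_{22}^{-1}$ times the second block of moments from the first leaves the jumps unchanged and makes $V$ block diagonal. Then $VJ^\perp=\{0\}\times\mathbb R^{k-q}$, and $\kappa$ is a sum of functions of the two blocks.

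Let $G_1,G_2$ be the blocks of $G$, and let $W_1$ be the conjugate of the first summand of $\kappa$. Then
$$
\Lambda(\tau)=\tau^T\Delta-\tfrac12\tau^TK\tau+W_1(0)-W_1(G_1\tau), \tag{A.2}
$$
where $\Delta=G_2^TV_{22}^{-1}S_2$ is Gaussian with covariance $K=G_2^TV_{22}^{-1}G_2$.

Case (a) is $G_1=0$. Then $G_2$ has rank $d$, so $K$ is positive definite. Define the $l$-th coordinate of $S_n$ as $\Lambda_n(e_l)+K_{ll}/2$, where $e_l$ is the $l$-th unit vector. Theorem 1 gives (1.1).

From now on $G_1\ne0$. For the rest of Appendix A, the symbols $b,V,\nu,Z,S,\kappa,\mathcal D,W$ refer to the first block. Thus the support of $\nu$ spans $\mathbb R^q$, and Condition 1(iii)–(iv) hold on $\mathbb R^q$ with $G_1$ in place of $G$. Put
$$
W^\circ(z)=W(z)-W(0)-z^T\nabla W(0),\qquad w_v(t)=W(tv).
$$

Let $\mathcal C$ be the set of convex functions $f\ge0$ on $\mathbb R^d$ with $f(0)=0$ and the following property. For each $\tau$, the function $g(t)=f(t\tau)$ either vanishes identically, or is $C^2$ with $g''>0$ and $(g'')^{-1/2}$ Lipschitz with constant one. In the second case $g''(t)\ge(g''(0)^{-1/2}+|t|)^{-2}$, so
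$$
\liminf_{t\to\infty}t^2g''(t)\ge1 . \tag{A.3}
$$

**Lemma 1.** *The set $\mathcal C$ is closed under locally uniform convergence. It contains $\tau\mapsto W^\circ(G_1\tau)$ almost surely.*

*Proof.* Let $g_n\to g$ be restrictions to one line. If infinitely many $g_n$ vanish, so does $g$. Otherwise put $\rho_n=(g_n'')^{-1/2}$. If $\rho_n(0)\to\infty$ along a subsequence, then $g_n''\to0$ locally uniformly along it. So $g$ is affine, and hence zero.

In the remaining case, a subsequence of $\rho_n$ converges locally uniformly to some $\rho\ge0$ with Lipschitz constant one. The derivatives $g_n'$ are locally bounded, so $\rho^{-2}$ is locally integrable by Fatou's lemma. A Lipschitz function with this property has no zero. Hence $g_n''\to\rho^{-2}$ locally uniformly, and $g''=\rho^{-2}$.

For the second claim, let $v\neq0$ and $\lambda_t=\nabla W(tv)$. Put $a_j=\dot\lambda_t^Tx_j/(1-\lambda_t^Tx_j)$. Differentiating $\nabla\kappa(\lambda_t)=tv$ once and twice gives
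$$
w_v''=\dot\lambda_t^TV\dot\lambda_t+\sum_ja_j^2,\qquad w_v'''=-2\sum_ja_j^3 .
$$
Thus $|w_v'''|\le2(w_v'')^{3/2}$, which is the Lipschitz bound. ∎

**Lemma 2.** *For all $a,\eta>0$, we have $P(\sup_{|z|\le a}W^\circ(z)<\eta)>0$. This does not require Condition 1(iv).*

*Proof.* We construct an event with many jumps on which $S$ stays bounded.

Let $A=\operatorname{supp}\nu$. Let $H$ be the subspace of all $u$ with $Vu=0$ and $\int_{|x|\le1}|u^Tx|\,d\nu<\infty$. By Condition 1(iii) and compactness of the unit sphere of $H$, there is $R_0\ge1$ such that every nonzero $u\in H$ has $u^Tx>0$ for some $x\in A$ with $|x|\le R_0$. For $0<\varepsilon<1$ put
$$
b_\varepsilon=b-\int_{\varepsilon<|x|\le1}x\,d\nu,\qquad
M_\varepsilon=b_\varepsilon+\operatorname{range}V+\operatorname{cone}\{x\in A:\varepsilon<|x|\le R_0\}.
$$
For $\varepsilon'<\varepsilon$, the vector $b_\varepsilon-b_{\varepsilon'}$ lies in $\operatorname{cone}\{x\in A:\varepsilon'<|x|\le\varepsilon\}$. So the convex sets $M_\varepsilon$ increase as $\varepsilon$ decreases.

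Their union is $\mathbb R^q$. Otherwise $u^Tz$ would be bounded above on it for some $u\neq0$. This forces $Vu=0$ and $u^Tx\le0$ for all $x\in A$ with $|x|\le R_0$. It also bounds
$$
u^Tb_\varepsilon=u^Tb+\int_{\varepsilon<|x|\le1}|u^Tx|\,d\nu .
$$
Then $u\in H$, contrary to the choice of $R_0$.

Fix a basis $y_1,\dots,y_q$ in $A$ and an integer $N$. By Carathéodory's theorem, for some $\varepsilon<\min_l|y_l|$ we can write
$$
-N\sum_{l=1}^qy_l=b_\varepsilon+\zeta+\sum_{l=1}^qc_lz_l,
$$
with $\zeta\in\operatorname{range}V$, $c_l\ge0$, $z_l\in A$ and $\varepsilon<|z_l|\le R_0$. Consider three independent events:

- the jumps of norm above $\varepsilon$ consist of $N$ points near each $y_l$ and $\lfloor c_l\rfloor$ points near each $z_l$;
- $Z$ is near $\zeta$;
- the compensated sum of the other jumps has norm at most $R_1$, where $R_1^2=1+2\int_{|x|\le1}|x|^2d\nu$.

Each has positive probability, the first by (P1) and the third by Chebyshev's inequality. If the neighborhoods are small enough, then on their intersection $|S|\le R:=qR_0+R_1+1$. Also, by (A.1), $\nabla^2\kappa(\lambda)\ge cNI$ for $\lambda\in\mathcal D$ with $|\lambda|\le1$. The constants $R$ and $c>0$ do not depend on $N$.

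Suppose $cN>R+a$ and $|z|\le a$. For a unit vector $e\in\mathcal D$ we have $e^T\nabla\kappa(e)\ge cN-R>e^Tz$. By monotonicity of $s\mapsto e^T\nabla\kappa(se)$, the solution of $\nabla\kappa(\lambda)=z$ has $|\lambda|<1$. Hence $\nabla^2W(z)\le(cN)^{-1}I$ on this ball, and $W^\circ(z)\le a^2/(2cN)$. Take $N$ large. ∎

**Lemma 3.** *If $\Lambda$ is $r$-divisible, then $W^\circ(G_1\cdot)$ has the law of $f_1+\dots+f_r$, where the $f_i$ are i.i.d. random elements of $\mathcal C$. For each fixed $\tau$ with $G_1\tau\ne0$, almost surely no $f_i$ vanishes identically on the line $\mathbb R\tau$.*

*Proof.* The process $F(\tau)=-\Lambda(\tau)-\frac12\tau^TK\tau$ is $r$-divisible. By (A.2), it equals $W(G_1\tau)$ plus a random affine function.

The $r$-th convolution roots $\mu$ of a given finite-dimensional law form a compact set. Indeed, $\mu(y_l>a)^r\le\mu^{*r}(y_l>ra)$ for each coordinate $y_l$, and similarly for lower tails. A diagonal argument and Kolmogorov's extension theorem therefore give i.i.d. processes $F_1,\dots,F_r$ on $\mathbb Q^d$ whose sum has the law of $F$.

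If $F_1$ violated a given rational Jensen inequality with positive probability, then with positive probability all $F_i$ would violate it, and so would their sum. Hence each $F_i$ extends to a convex function on $\mathbb R^d$. The sum is differentiable, so each $F_i$ is differentiable. Subtract from $F_i$ its tangent plane at zero to obtain $f_i\ge0$. Then $f=\sum_if_i$ has the law of $W^\circ(G_1\cdot)$.

Consider supports of laws in the topology of locally uniform convergence. By Lemma 2, the zero function is in the support of $f$. Since $0\le f_i\le f$, it is in the support of each $f_i$. If $g$ is in the support of $f_1$, independence now shows that $g+0+\dots+0$ is in the support of $f$. By Lemma 1, $g\in\mathcal C$. Thus $f_i\in\mathcal C$ almost surely.

Finally, if $f_1$ vanished on $\mathbb R\tau$ with positive probability, then so would $f$. This contradicts the strict convexity of $W$. ∎

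Let $\bar{\mathcal D}=\{\lambda:\lambda^Tx_j\le1\text{ for all }j\}$. Call a jump *active* at $\lambda_*\in\bar{\mathcal D}$ if $\lambda_*^Tx_j=1$. Only finitely many jumps are active. The other constraints are uniformly slack near $\lambda_*$, because jumps accumulate only at zero.

**Lemma 4.** *Take a configuration with $\mathcal U=\{0\}$. Suppose that exactly $p$ jumps are active at $\lambda_*\in\bar{\mathcal D}$ and that $v\ne0$ lies in their cone. Then $\liminf_{t\to\infty}t^2w_v''(t)\le p$.*

*Proof.* Write $v=\sum c_jx_j$ over the active jumps, with $c_j\ge0$, and put $h=\sum c_j=v^T\lambda_*$. Then $v^T\lambda\le h$ on $\mathcal D$, so $w_v'\le h$.

At $\lambda=(1-1/t)\lambda_*$, each active jump contributes $\log t+O(1)$ to $\kappa$ as $t\to\infty$. The rest of $\kappa$ stays bounded. Hence
$$
w_v(t)\ge ht-p\log t-O(1).
$$
Suppose $t^2w_v''(t)\ge p'>p$ for all large $t$. Then $h-w_v'(t)\ge\int_t^\infty w_v''\ge p'/t$. This gives $w_v(t)\le ht-p'\log t+O(1)$, a contradiction. ∎

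*Part (b).* The cone $C=\operatorname{cone}(\operatorname{supp}\nu)$ has nonempty interior. If this interior missed $\operatorname{range}G_1$, separation would give $u\ne0$ with $G_1^Tu=0$ and $u^Tx\le0$ on $C$. Condition 1(iv) would then give $u^Tx=0$ on a spanning set, which is impossible. The intersection is relatively open in $\operatorname{range}G_1$, so we may fix a nonzero $v=G_1\tau_0$ in the interior of $C$. We claim that
$$
P\Big(\liminf_{t\to\infty}t^2w_v''(t)\le q\Big)>0. \tag{A.4}
$$

The vector $v$ is interior to the cone of finitely many points of $\operatorname{supp}\nu$, and remains so when these points are slightly moved. By (P1), with positive probability $v$ is interior to the cone of the jumps. On that event, for small $\eta>0$, each of the functions $(v\pm\eta e_l)^T\lambda$ is bounded above on $\bar{\mathcal D}$. Hence $\{\lambda\in\bar{\mathcal D}:v^T\lambda\ge0\}$ is compact, and $v^T\lambda$ attains its maximum over $\bar{\mathcal D}$ at some $\lambda_*$.

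By Farkas' lemma, $v$ lies in the cone of the jumps active at $\lambda_*$. By Carathéodory's theorem, at most $q$ of them are needed. Delete the other active jumps. If (A.4) were false, then by (P2) the new configuration would have $\mathcal U=\{0\}$ and $\liminf t^2w_v''(t)>q$. This contradicts Lemma 4 and proves (A.4).

If $\Lambda$ is $r$-divisible, Lemma 3 and (A.3) give $\liminf t^2w_v''(t)\ge r$ almost surely. So $r\le q$.

If (1.1) holds for every $\tau$, the third differences of $t\mapsto\Lambda(t\tau_0)$ vanish almost surely. By (A.2), $w_v''$ is then a positive constant on almost every path, which again contradicts (A.4).

The last sentence of the theorem follows because Gaussian processes are infinitely divisible and $q\le k$. ∎

### Proof of Theorem 3

Now $G_1$ is onto $\mathbb R^q$, with $q\ge1$. Restrict $\tau$ to a subspace on which $G_1$ is a bijection, and identify that subspace with $\mathbb R^q$. Suppose $\Lambda$ is $r$-divisible with $r\ge2$. By Lemma 3, $W^\circ$ has the law of $f_1+\dots+f_r$.

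Thus $W^\circ$ almost surely admits a decomposition with any given almost sure Borel properties of $(f_1,\dots,f_r)$. The existence of such a decomposition is an analytic, hence universally measurable, event. So (P2) applies to it. By Lemma 4 and (A.3):

$(*)$ If a jump $x$ is the only active jump at some point of $\bar{\mathcal D}$, then all but one of the $f_i$ vanish on $\mathbb Rx$.

*Case 1: $\nu$ is finite.* Condition 1(iii) makes $V$ nonsingular, and (A.1) shows that $\frac12z^TV^{-1}z-W^\circ(z)$ is convex. The argument with Jensen inequalities in Lemma 3 shows that each $\frac1{2r}z^TV^{-1}z-f_i(z)$ is almost surely convex.

With positive probability there is exactly one jump $x$. Then $(*)$ gives $w_x''(t)\le x^TV^{-1}x/r$ for all $t$. However, the equation $\nabla\kappa(\lambda)=tx$ yields
$$
\lambda^Tx\le(t+1)\,x^TV^{-1}x-x^TV^{-1}S .
$$
So $\lambda^Tx\to-\infty$ as $t\to-\infty$. By (A.1), $w_x''(t)\to x^TV^{-1}x$, a contradiction.

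*Case 2: $\nu$ is infinite.* Every subspace of positive $\nu$-measure contains a minimal such subspace. Distinct minimal ones intersect in a null set, so there are countably many. Choose a nonzero vector in each, and call the resulting set $E$. By Lemma 3, almost surely no $f_i$ vanishes on the line through a point of $E$. Hence no $f_i$ vanishes on a subspace of positive $\nu$-measure.

With positive probability the jumps span $\mathbb R^q$. Then $\bar{\mathcal D}$ contains no line, so it has an extreme point $\lambda_*$, and the jumps active there span $\mathbb R^q$. Keep a basis $x_1,\dots,x_q$ among them and delete the other active jumps. By (P2), the new configuration still has a decomposition with the properties above.

Let $a_1,\dots,a_q$ be the dual basis. For small $\eta>0$, only $x_l$ is active at $\lambda_*-\eta\sum_{l'\ne l}a_{l'}$. So $(*)$ applies to every $x_l$. Let $B$ be the set of $l$ for which $f_1$ does not vanish on $\mathbb Rx_l$, and put
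$$
H_1=\operatorname{span}\{x_l:l\in B\},\qquad H_2=\operatorname{span}\{x_l:l\notin B\}.
$$
A finite convex function that is constant on a line is invariant under translation along that line. Hence $f_1$ is invariant along $H_2$, and $f_2,\dots,f_r$ are invariant along $H_1$.

It follows that $W$ is a sum of functions of the two separate blocks of coordinates. The same is then true of its conjugate $\kappa$. For $l\in B$ and $l'\notin B$,
$$
0=\partial_{a_l}^2\partial_{a_{l'}}^2\kappa(0)=6\sum_j(a_l^Tx_j)^2(a_{l'}^Tx_j)^2,
$$
where the sum runs over all remaining jumps. So each of these infinitely many jumps lies in $H_1$ or in $H_2$. By (P3), one of the two subspaces has positive $\nu$-measure. But $f_2$ vanishes on $H_1$ and $f_1$ vanishes on $H_2$, a contradiction. ∎

## Appendix B. Further Technical Details

### Facts on Poisson Processes

Fact (P1) holds because the jumps of norm above $\varepsilon$ are a Poisson number of i.i.d. points.

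For the other two, we use the multivariate Mecke equation (Last and Penrose, 2017, Chapter 4). It states that, for a Poisson process $\Pi$ with intensity $\nu$ and measurable $F\ge0$,
$$
\mathbb E\sum_{j_1,\dots,j_p\ \mathrm{distinct}}F\big(x_{j_1},\dots,x_{j_p};\ \Pi\text{ with these points removed}\big)
=\int\mathbb E\,F(y_1,\dots,y_p;\Pi)\,\nu^{p}(dy).
$$
For (P2), condition on $Z$ and let $F$ be the indicator that the last argument lies in the exceptional null set. This is the deletion tolerance of Holroyd and Soo (2013). For (P3), let $F$ indicate that $y_1$ lies in $\operatorname{span}(y_2,\dots,y_p)$ and that this span is $\nu$-null. In both cases the right side is zero.

### Necessity of Condition 1(iii) When $k=d$

Assume Condition 1(i)–(ii), and let $u$ violate (iii). With positive probability, all $u^Tx_j\le0$ and $u^TS+\sum_j|u^Tx_j|\le c$ for some constant $c$. On that event, $su\in\mathcal D$ and $\kappa(su)\le cs$ for all $s>0$. Choose $\tau$ with $u^TG\tau>c$.

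The pointwise convergence in the proof of Theorem 1 does not use (iii). In the almost sure representation it gives $\liminf_n L_n(\theta_0+\delta_n\tau)\ge s(u^TG\tau-c)$ on this event, for every $s$. So the sequence is not bounded in probability.

### Proof of Corollary 1

By the tail inequality in the proof of Lemma 3, the $r$-th convolution powers form a weakly closed set. Also, a weak limit of $r_n$-th powers with $r_n\to\infty$ is infinitely divisible.

Choose finitely many points at which the joint law of $\Lambda$ is not infinitely divisible. For some $r_0$, this law is at positive distance from the set of all $r$-th powers with $r\ge r_0$. For each $r$ with $q<r<r_0$, add finitely many points at which the joint law is not an $r$-th power. Coordinate projections do not increase Prokhorov distance. Hence the enlarged joint law is at positive distance from the set of all $r$-th powers with $r>q$. Now apply Theorem 1. ∎

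### Proof of Proposition 1

The reduction (A.2) does not use Condition 1(iv). With $v=G_1u$, the limit of $K_n(u)$ is
$$
u^TKu+W_1(2v)-2W_1(v)+W_1(0).
$$
This is constant if $v=0$, that is, if $Gu\in VJ^\perp$.

If $v\neq0$, the second difference of $W_1$ is almost surely positive. By Lemma 2, it is arbitrarily small with positive probability, so it is not constant. If $V$ is nonsingular, (A.1) bounds it by $v^TV_{11}^{-1}v$. A bounded infinitely divisible variable is constant, which proves the last claim. ∎

### Proof of Proposition 2

Condition 1(i)–(ii) hold exactly for every $n$. The first column of $G$ is $e_1+\dots+e_p$, and its other columns are $e_{p+1},\dots,e_k$. The Lévy measure is symmetric, is carried by the first $p$ coordinate axes, and is infinite on each of their half-axes. The matrix $V$ is the identity on the last $d-1$ coordinates and zero elsewhere. So (iii)–(iv) hold, $q=p$, and we are in case (b).

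Every jump has only one nonzero coordinate. Hence $\kappa(\lambda)=\sum_{l=1}^k\kappa_l(\lambda_l)$ with independent $\kappa_l$, of which the first $p$ are identically distributed. Conjugation preserves this separation. Thus $\Lambda$ is the sum of $p$ i.i.d. processes in $\tau_1$ and an independent Gaussian process in $(\tau_2,\dots,\tau_d)$. It is therefore $p$-divisible. ∎

### Proof of Proposition 3

Put $a_n=(\frac12n\log n)^{1/2}$ and $B_n=1/a_n$, so that $\delta_n=a_n/n$. Then
$$
Y_{ni}(\tau)=a_n^{-1}T_i\cos(U_i+e^{T_i}\delta_n\tau)-\tau/n .
$$
We have $nP(T>\varepsilon a_n)\to0$ for every $\varepsilon>0$. The cosine terms have conditional mean zero given $T_i$. After truncation at $T_i\le a_n$, the covariance of their sums at $\tau$ and $\tau'$ is
$$
\frac n{a_n^2}\int_1^{a_n}\frac{\cos(\eta e^s)}s\,ds,\qquad\eta=\delta_n|\tau-\tau'| .
$$
For $\tau=\tau'$ this tends to one.

For $\tau\ne\tau'$, the part of the integral with $s\le\log(1/\eta)$ is $O(\log\log n)$. The substitution $y=\eta e^s$ turns the rest into an integral of $\cos y/\{y\log(y/\eta)\}$ starting at $y=1$. This is bounded, by the second mean value theorem. So the covariance tends to zero.

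By the Lindeberg–Feller theorem, the sums $\sum_iY_{ni}(\tau)$ converge jointly to $Z_\tau-\tau$. Also $\max_i|Y_{ni}(\tau)|\to0$ and $\sum_iY_{ni}(\tau)^2\to1$ in probability. The concavity argument in the proof of Theorem 1 gives joint convergence of $L_n(\delta_n\tau)$ to $\frac12(Z_\tau-\tau)^2$.

Noncentral chi-square laws are infinitely divisible. So are linear images of vectors with independent infinitely divisible coordinates. Hence the limit of $\Lambda_n$ is infinitely divisible.

Finally, (1.1) would force $\Lambda_n(3)-3\Lambda_n(2)+3\Lambda_n(1)\to0$ in probability. But this quantity converges to a nonzero linear combination of independent continuous variables. ∎
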